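# A STRONGLY POLYNOMIAL EXPECTED NUMBER OF DIAGONAL PIVOTS FOR DIAGONALLY DOMINANT SPATIAL EQUILIBRIUM MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang and Lee showed that parametric principal pivoting, with the vector of ones as parametric vector, solves the linear single commodity spatial equilibrium model by 1×1 diagonal pivots alone. We show that this choice can require exponentially many pivots, and we replace it by a random one. Our results cover models with $n$ markets, nonnegative transportation costs, several commodities and asymmetric cross-price effects, provided that the price response matrix is column diagonally dominant with ratio $\theta<1$. All pivots remain diagonal. For fixed $\theta$ and with lexicographic tie-breaking, their expected number is $O(n^5\log^2 n)$ in a single run. It falls to $O(n^2\log^3 n)$ if markets are aggregated between at most $n-1$ partial runs. The original model is the case $\theta=0$.

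## 1. INTRODUCTION

Pang and Lee [14] computed equilibrium prices in a single commodity spatial model by Cottle's parametric principal pivoting algorithm [3]. Their principal result (the first Theorem 17 of [14]) is that every pivot is 1×1 diagonal when the parametric vector is the vector of ones. They give no bound on the number of pivots, and each region's trade must depend on its own price alone.

Much has since been learned about the case in which the equilibrium solves a separable convex program. Végh [16] solves separable quadratic flow problems with $m$ arcs in $O(m^4\log m)$ operations by scaling. Cui, Li and Miao [4] extend strong polynomiality to separable quadratic programs with small integer constraint matrices. Agazzotti, Chambolle and Royer [1] analyze a network simplex method for the related unbalanced transport problem.

Models with interacting commodities have been treated by convergent iterative methods (Pang [12, 13]). When the interactions are asymmetric, the quadratic programming formulation is lost and the complementarity problem need not be monotone. The interior point bounds for such problems depend on the handicap of the matrix; see [9] and, for recent work, [7, 10].

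This paper extends the theorem of Pang and Lee to asymmetric models and bounds the number of pivots. Suppose that the costs are nonnegative and that the price response matrix is column diagonally dominant with ratio $\theta<1$. Put $\kappa=1/(1-\theta)$. Let $n$ be the number of markets and $m<n^2$ the number of arcs after shortest routes have been added as arcs. We prove the following.

1. All pivots are diagonal for an $n$-parameter family of parametric vectors which contains the vector of ones (Theorem 4).
2. For a suitable random member of the family, the unmodified algorithm makes $O(\kappa^2mn^3\log n\,\log(\kappa n))$ pivots in expectation (Theorem 12).
3. With aggregation of markets, the expected total is $O(\kappa^4n^2\log^2 n\,\log(\kappa n))$ (Theorem 13).

Ties are broken lexicographically, arithmetic is on real numbers, and expectations refer only to the algorithm's own random choices. For the model of [14] we have $\kappa=1$, and the last bound is linear, up to logarithms, in the order $n(n-1)$ of the complementarity problem. We know of no earlier strongly polynomial bound for the asymmetric model, even for fixed $\theta$.

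Several ideas are borrowed. Counting the boundaries crossed by a random line, by comparing each boundary with the region behind it, comes from the analysis of the shadow simplex method; see Dadush and Hähnle [5] and also [2]. The contraction of arcs with large flows, and the way work is charged to contracted nodes, follow Orlin [11]. Lemma 11 is a variant of a lemma of Goemans reported by Radzik [15]. The role of $\theta$ resembles that of the discount factor in Ye's theorem [17].

Section 2 describes the model and the algorithm, and Section 3 studies the matrix of the problem. Section 4 introduces the parametric vectors and shows that the pivots are diagonal. Section 5 counts them. An appendix shows that the vector of ones can force exponentially many pivots, and that the handicap is unbounded in our class, even after rescaling.

## 2. PRELIMINARIES

**2.1 Model Formulation.** Let $G=(V,A)$ be a simple digraph with $n\ge2$ nodes and $m$ arcs; opposite arcs are allowed. A node is a market, that is, one commodity in one region. Let $N$ be the node-arc incidence matrix, whose column for the arc $(u,v)$ has $-1$ in row $u$ and $+1$ in row $v$. A flow $x$ gives net imports $y=Nx$.

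The data are transportation costs $c\ge0$, the prices $a$ in the absence of trade, and an $n\times n$ price response matrix $W$. An *equilibrium* is a pair $(x,p)$ with
$$Nx=W(a-p),\qquad x\ge0,\qquad c-N^Tp\ge0,\qquad x^T(c-N^Tp)=0. \tag{1}$$
We make two assumptions throughout.

**(A1)** We are given weights $w_v>0$ and a number $\theta\in[0,1)$ such that, with $D=\operatorname{diag}(w)$,
$$\sum_u|W_{uv}-D_{uv}|\le\theta w_v\qquad\text{for all }v.$$

**(A2)** If $(u,v)$ and $(v,v')$ are arcs and $u\ne v'$, then $(u,v')$ is an arc and $c_{uv'}\le c_{uv}+c_{vv'}$.

With $w_v=W_{vv}$, (A1) says that the total effect of a price on the other markets is at most $\theta$ times its effect on its own market. The cross effects may have either sign, and the ratios of the weights are unrestricted. The model of [14] has $G$ complete, $W=\operatorname{diag}(1/b_v)$ and $\theta=0$.

Assumption (A2) loses no generality. Any digraph can be *closed* by joining each node to every other node reachable from it, at the cost of a shortest path. An equilibrium remains one after closure. Conversely, flows in the closed digraph can be routed along shortest paths.

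Write $\kappa=1/(1-\theta)$ and $\|p\|_w=\sum_vw_v|p_v|$. By (A1),
$$(1-\theta)\|p\|_w\le\|Wp\|_1\le(1+\theta)\|p\|_w. \tag{2}$$
In particular, $W$ is nonsingular. Substituting $p=a-W^{-1}Nx$ turns (1) into the case $\lambda=0$ of
$$r=q+\lambda d+Mx\ge0,\qquad x\ge0,\qquad x^Tr=0, \tag{3}$$
where $q=c-N^Ta$, $M=N^TW^{-1}N$, and $d>0$ is the *parametric vector*. We call $r_e$ the *slack* of arc $e$.

Cycles and forests are understood without regard to direction. A cycle has a signed incidence vector $z\in\{0,\pm1\}^m$ with $Nz=0$. Two opposite arcs form a cycle.

**2.2 Parametric Principal Pivoting.** A *basis* is a set $J\subseteq A$ with $M_{JJ}$ nonsingular. Its basic solution has $x_e=0$ for $e\notin J$ and $r_J=0$. The remaining variables are called basic, and they are affine in $\lambda$. The basis is *feasible* where they are all nonnegative.

**Algorithm 1** (see [14]). The input includes a target value $\underline\lambda\ge0$.

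*Step 0 (Initialization).* Let $J=\emptyset$, which is feasible for large $\lambda$.

*Step 1 (Ratio test).* Decrease $\lambda$ while $J$ stays feasible. If $\underline\lambda$ is reached, stop. Otherwise, at some *critical value* $\mu>\underline\lambda$, the basic variable of an arc $e$ is about to become negative.

*Step 2 (Diagonal pivot).* Delete $e$ from $J$ if $e\in J$, and add it otherwise. Return to Step 1.

The pivot entry in Step 2 is the ratio of the new value of $\det M_{JJ}$ to the old one. If it were zero, a 2×2 block pivot would be needed.

Call $c$ *generic* if $z^Tc\neq0$ for every cycle $z$. Number the arcs, and let $c(\varepsilon)$ have components $c_i+\varepsilon+\varepsilon^{i+1}$. For small $\varepsilon>0$ these costs are generic and satisfy (A2). We break ties in Step 1 *lexicographically*, choosing the arc that would be chosen for $c(\varepsilon)$ for all small $\varepsilon>0$.

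## 3. BASIC PROPERTIES OF THE ARC-ARC MATRIX

For diagonal $W$, the matrix $M$ is the arc-arc weighted adjacency matrix of [14]. The explicit tree formulas of that paper are not available here, and we use norm estimates instead.

**Proposition 1.** Let $P$ be the 0-1 matrix whose columns indicate the blocks of a partition of $V$. Then $P^TWP$ satisfies (A1) with the weights $P^Tw$ and the same $\theta$.

*Proof.* We have $P^TDP=\operatorname{diag}(P^Tw)$. The column of $P^T(W-D)P$ belonging to a block $C$ has 1-norm at most $\sum_{v\in C}\theta w_v$. Q.E.D.

**Proposition 2.** Let $J$ be a forest. For each $g\in\mathbb R^n$ the system
$$N_Jz+W\pi=g,\qquad N_J^T\pi=0$$
has exactly one solution. It satisfies $\|N_Jz\|_1\le2\kappa\|g\|_1$ and $\|z\|_\infty\le\kappa\|g\|_1$. Moreover, $\det M_{JJ}>0$.

*Proof.* Let $P$ describe the components of $(V,J)$. The second equation says that $\pi=P\hat\pi$ for some $\hat\pi$. The columns of $N_J$ form a basis of $\ker P^T$. Hence the first equation has a solution $z$, necessarily unique, exactly when $P^TWP\hat\pi=P^Tg$.

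By Proposition 1 and (2), this condition determines $\hat\pi$ and gives $\|\pi\|_w\le\kappa\|g\|_1$. Therefore
$$\|N_Jz\|_1\le(1+(1+\theta)\kappa)\|g\|_1=2\kappa\|g\|_1 .$$
Deleting an arc $e$ splits its tree into two parts, over which the entries of $N_Jz$ sum to $z_e$ and $-z_e$. Thus $|z_e|\le\frac12\|N_Jz\|_1$.

If $M_{JJ}z=0$, then $(z,-W^{-1}N_Jz)$ solves the system with $g=0$, so $z=0$. This argument applies to every matrix on the segment from $D$ to $W$. At $D$ the matrix $M_{JJ}$ is positive definite, so its determinant is positive along the whole segment. Q.E.D.

## 4. SPECIALIZATION OF THE PARAMETRIC PRINCIPAL PIVOTING ALGORITHM

For a positive vector $\xi\in\mathbb R^n$, define the parametric vector by
$$d_{uv}=\xi_u/w_u+\xi_v/w_v. \tag{4}$$
The choice $\xi=w/2$ gives the vector of ones. Problem (3) now depends only on $t=\lambda\xi$, and we denote it by $\mathrm{LCP}(t)$. With $\tau_v=t_v/w_v$, its slacks are
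$$r_{uv}=c_{uv}+(p_u+\tau_u)-(p_v-\tau_v). \tag{5}$$
One may regard $\tau_v$ as a tariff on goods entering or leaving market $v$. The next lemma supplies the prices just outside the tariff barriers.

**Lemma 3.** Let $t>0$, and suppose that all slacks (5) are nonnegative. Then there are *border prices* $\pi$ such that

(a) $N^T\pi\le c$, and $|p_v-\pi_v|\le\tau_v$ for all $v$;

(b) if $r_{uv}=0$, then $\pi_u=p_u+\tau_u$, $\pi_v=p_v-\tau_v$ and $\pi_v-\pi_u=c_{uv}$.

*Proof.* Let $\pi_v$ be the least of $p_v+\tau_v$ and the numbers $p_u+\tau_u+c_{uv}$ for $(u,v)\in A$. Then $N^T\pi\le c$ follows from (A2) and $c\ge0$, and $\pi_v\ge p_v-\tau_v$ follows from $r\ge0$. If $r_{uv}=0$, then
$$p_v-\tau_v\le\pi_v\le\pi_u+c_{uv}\le p_u+\tau_u+c_{uv}=p_v-\tau_v,$$
so equality holds throughout. Q.E.D.

A set of arcs has *no transshipment* if no node is both a head and a tail in it. By (b), the arcs of zero slack form such a set. A forest with no transshipment is called *admissible*.

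For a set $J$ with no transshipment, let $\sigma_v$ be $1$ at its heads, $-1$ at its tails and $0$ elsewhere. Then
$$d_J=N_J^Ts,\qquad\text{where } s_v=\sigma_v\xi_v/w_v. \tag{6}$$
Since $r=c+\lambda d-N^Tp$, every cycle $z$ in such a set satisfies, for all $p$ and $\lambda$,
$$z^Tr=z^Tc. \tag{7}$$
At $\lambda=0$, (7) holds for every cycle of $G$.

**Theorem 4.** Assume (A1) and (A2), and let $d$ be given by (4) for any $\xi>0$. Then every basis of Algorithm 1 is admissible and every pivot entry is positive. Hence all pivots are 1×1 diagonal.

*Proof.* The empty basis is admissible, and deleting an arc preserves admissibility. Suppose that $e$ is to be added to an admissible $J$. At the critical value, which is positive, all arcs of $J\cup\{e\}$ have zero slack. This set therefore has no transshipment.

If it contained a cycle, that cycle would pass through $e$. By (7), $r_e$ would then be independent of $\lambda$ in the basic solution of $J$, and the ratio test could not have selected $e$. So $J\cup\{e\}$ is admissible. The pivot entries are positive by Proposition 2. Q.E.D.

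For admissible $J$, write $x^J(t)$ and $p^J(t)$ for the flows and prices of its basic solution. They are affine in $t$. Let $R_J$ be the set of $t>0$ at which $J$ is feasible, and put
$$K=2\kappa n.$$

**Lemma 5.** Let $J$ be admissible and $0<\xi_v\le1$ for all $v$. The derivative $\dot x$ of $x^J(\lambda\xi)$ with respect to $\lambda$ satisfies $\|\dot x\|_\infty\le K$ and $\|N\dot x\|_1\le2K$.

*Proof.* We have $N_J\dot x_J+W\dot p=0$ and $N_J^T\dot p=d_J$. By (6), the pair $(\dot x_J,\dot p-s)$ solves the system of Proposition 2 with $g=-Ws$. By (2), $\|g\|_1\le2n$. Q.E.D.

**Lemma 6.** (a) Let $t>0$ or $t=0$. All solutions of $\mathrm{LCP}(t)$ have the same prices and net imports. If $c$ is generic, the arcs of zero slack form a forest, and the flow is unique too.

(b) If $y$ and $y^*$ are the net imports in solutions for $t>0$ and for $t=0$, then
$$\|y-y^*\|_1\le4\kappa\sum_v\min\{t_v,|y_v^*|\}.$$

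*Proof.* Suppose that $(x,\pi)$ and $(x',\pi')$ satisfy the last three conditions of (1) for a common cost vector. If $x_{uv}>x'_{uv}$, then $\pi_v-\pi'_v\ge\pi_u-\pi'_u$. If $x_{uv}<x'_{uv}$, the opposite inequality holds. The sign function is nondecreasing, so summing over the arcs gives
$$\sum_v\operatorname{sgn}(\pi_v-\pi'_v)\,(Nx-Nx')_v\ge0. \tag{8}$$
For two solutions with prices $p,p'$ and imports $y,y'$, put $\zeta=D(p-p')$ and $\eta=(D-W)(p-p')$. Then $y-y'=\eta-\zeta$ and $\|\eta\|_1\le\theta\|\zeta\|_1$.

(a) Apply (8) to $p$ and $p'$ with the costs $c+\lambda d$. This gives $\|\zeta\|_1\le\|\eta\|_1$, so $\zeta=0$. Prices, imports and slacks are therefore unique. For generic $c$, (7) excludes a cycle of arcs with zero slack. The imports then determine the flow.

(b) Let $p'=p^*$ be the prices for $t=0$, and let $\pi$ be border prices for $t$. Then (8) applies to $\pi$ and $p^*$ with the costs $c$. We claim that, for each $v$,
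$$\operatorname{sgn}(\pi_v-p_v^*)(y_v-y_v^*)\le|\eta_v|-|\zeta_v|+2\min\{t_v,|y_v^*|\}.$$
This is immediate if $\zeta_v=0$ or if $\operatorname{sgn}(\pi_v-p^*_v)=\operatorname{sgn}\zeta_v$.

Otherwise suppose that $\zeta_v>0$, the other case being symmetric. Then $\pi_v\le p_v^*<p_v$, so $\zeta_v\le t_v$. By Lemma 3(b) no flow leaves $v$, and hence $y_v-y_v^*\ge-|y_v^*|$. It follows that
$$|\eta_v|=|\zeta_v+(y_v-y_v^*)|\ge\zeta_v+|y_v-y_v^*|-2\min\{t_v,|y_v^*|\},$$
which proves the claim.

Summing the claim and using (8), we get $(1-\theta)\|\zeta\|_1\le2\sum_v\min\{t_v,|y_v^*|\}$. Finally, $\|y-y^*\|_1\le2\|\zeta\|_1$. Q.E.D.

**Lemma 7.** Let $c$ be generic and $\underline\lambda=0$. For almost all $\xi>0$, each basis of Algorithm 1 is kept over an interval of positive length, no basis recurs, and the algorithm terminates. For fixed $\lambda>0$ and almost all $\xi>0$, exactly one admissible basis is feasible at $\lambda\xi$.

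*Proof.* Suppose that the basic variables of two arcs $e$ and $f$ vanish at a point of $R_J$. Then $J'=J\cup\{e,f\}$ is admissible by Lemmas 3 and 6(a). By (6), the linear map $t\mapsto\lambda d_{J'}$ is onto $\mathbb R^{J'}$. The map from $\lambda d_{J'}$ to $(x_J,r_{J'\setminus J})$ is an affine bijection. So the two variables vanish together only on an affine subspace of codimension two. Almost every ray $\{\lambda\xi:\lambda>0\}$ misses all of these finitely many subspaces.

On such a ray only one basic variable vanishes at each critical value. Since the pivot entry is positive, the new basis is feasible just below that value. The old basis is infeasible everywhere below it. This proves the first assertion.

Likewise, each $x_e^J$ with $e\in J$ is a nonconstant affine function of $t$. For fixed $\lambda$ and almost all $\xi$, a feasible admissible basis must therefore be the support of the unique solution. Q.E.D.

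*Passage to arbitrary costs.* For fixed $\xi$, the decisions of the algorithm on $c(\varepsilon)$ depend on the signs of finitely many polynomials in $\varepsilon$. Apply Lemma 7 along the sequence $\varepsilon=1/j$. For almost all $\xi$, the runs for all large $j$ then pass through the same finite sequence of bases. Their critical values and final solutions converge, and the lexicographic run on $c$ is an initial part of this sequence.

Consequently the lexicographic run terminates, an equilibrium exists, and the equilibrium imports for $c(1/j)$ tend to those for $c$. By Fatou's lemma, the expected number of pivots with critical value in a given open interval is at most the lower limit of the corresponding expectations for $c(1/j)$.

## 5. THE NUMBER OF PIVOTS

Let $k=\lceil\log_2n\rceil$. From now on we use the following **random rule**: the $\xi_v$ are independent, and each is the median of $2k+1$ independent uniform numbers in $(\frac12,1)$. In the model of [14], the parametric vector is thus $d_{uv}=b_u\xi_u+b_v\xi_v$.

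The variable $\beta_v=2\xi_v-1$ has density $C(\beta(1-\beta))^k$ on $(0,1)$, where $C=(2k+1)\binom{2k}{k}\le12^k$. The joint density $\rho$ of $\xi$ vanishes on the boundary of the cube $(\frac12,1)^n$. Inside the cube,
$$\|\nabla\rho\|_\infty\le S\rho,\qquad\text{where } S=\max_v\frac{2k}{\beta_v(1-\beta_v)}.$$
We have $\mathbb E S^k\le n(2k)^kC\le(48k)^k$. With $L=96k$, it follows that
$$\mathbb ES\le L,\qquad \mathbb E[S;\,S>L]\le L^{1-k}\,\mathbb ES^k\le L/n. \tag{9}$$

Near a pivot, some basic flow is small. We first show that small basic flows are rare, because any one of them can be increased by a modest change in $t$.

**Lemma 8.** Let $J$ be admissible and $e\in J$. There is a vector $h$ with $\|h\|_1\le2\kappa$ and the following properties. Adding $h$ to $t$ increases $x_e^J$ by one. If $t\in R_J$, $\alpha\ge0$ and $t+\alpha h>0$, then $t+\alpha h\in R_J$.

*Proof.* Let $g=-W^{-1}N_e$, so that $\|g\|_w\le2\kappa$ by (2). Put $h_v=\sigma_vw_vg_v$ if $\sigma_v\ne0$, and $h_v=w_v|g_v|$ otherwise.

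Add $\alpha h$ to $t$, add $\alpha$ to $x_e$, and add $\alpha g$ to $p$. The equation $Nx=W(a-p)$ is preserved. So is the value of $p_v-\sigma_v\tau_v$ whenever $\sigma_v\ne0$, and hence the slacks on $J$ stay zero. The result is therefore the basic solution at $t+\alpha h$.

Now let $t\in R_J$, with border prices $\pi$. If $\sigma_v\ne0$, the equation $p_v-\pi_v=\sigma_v\tau_v$ is preserved, and $\tau_v$ stays positive by hypothesis. If $\sigma_v=0$, then $\tau_v$ grows at least as much as $|p_v-\pi_v|$. Thus $|p_v-\pi_v|\le\tau_v$ still holds at every node. By (5), $r\ge c-N^T\pi\ge0$. Q.E.D.

With $y^*$ the equilibrium imports, define
$$\psi(\lambda)=\sum_v\min\{1,|y_v^*|/\lambda\},\qquad B(\lambda)=L\min\{n,\ 2+80\kappa^2L\psi(\lambda)\}.$$

**Lemma 9.** Let $c$ be generic and $\lambda,\alpha>0$. Let $J_\lambda$ be the admissible basis feasible at $\lambda\xi$, and let $\nu(\lambda,\alpha)$ be the number of its arcs with flow at most $\alpha\lambda$. Then
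$$\mathbb E\,\nu(\lambda,\alpha)\le2\kappa\alpha B(\lambda).$$

*Proof.* Fix an admissible $J$ and an arc $e\in J$, and take $h$ from Lemma 8. Let $\Omega$ be the set of $\xi$ in the open cube with $\lambda\xi\in R_J$. Parametrize each line $\ell$ parallel to $h$ by $x_e^J(\lambda\xi)/\lambda$, which increases by one when $h$ is added to $\xi$.

Starting from a point of $\Omega\cap\ell$ and moving in the direction $h$, we stay in $\Omega$ until we reach the boundary of the cube, where $\rho=0$. Hence, at every point of $\Omega\cap\ell$,
$$\rho\le2\kappa\int_{\Omega\cap\ell}S\rho .$$
Integrate this over the points of $\Omega\cap\ell$ with parameter in $[0,\alpha]$, and then over the lines. We obtain
$$\Pr[\xi\in\Omega,\ x_e^J(\lambda\xi)\le\alpha\lambda]\le2\kappa\alpha\,\mathbb E[S;\,\xi\in\Omega].$$
Summing over $J$ and $e$, and using Lemma 7, gives
$$\mathbb E\,\nu(\lambda,\alpha)\le2\kappa\alpha\,\mathbb E[S|J_\lambda|]. \tag{10}$$

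It remains to show that $\mathbb E[S|J_\lambda|]\le B(\lambda)$. Since $|J_\lambda|<n$, (9) bounds this expectation both by $Ln$ and by $L(\mathbb E|J_\lambda|+1)$.

Let $\alpha_0=1/(4\kappa L)$. There is no transshipment, so the arcs with flow above $\alpha_0\lambda$ form a forest on nodes with $|y_v|>\alpha_0\lambda$. At each such node, either $|y_v^*|$ or $|y_v-y_v^*|$ exceeds $\alpha_0\lambda/2$. At most $2\psi(\lambda)/\alpha_0$ nodes are of the first kind. By Lemma 6(b), at most $8\kappa\psi(\lambda)/\alpha_0$ are of the second. Together with (10), this gives
$$\mathbb E|J_\lambda|\le\mathbb E\,\nu(\lambda,\alpha_0)+\frac{10\kappa\psi(\lambda)}{\alpha_0}\le\tfrac12(\mathbb E|J_\lambda|+1)+40\kappa^2L\psi(\lambda).$$
Hence $\mathbb E|J_\lambda|\le1+80\kappa^2L\psi(\lambda)$. Q.E.D.

Every pivot passes, in one direction or the other, between a basis $J$ and a basis $J\setminus\{e\}$ with $e\in J$. Define its *speed* as the absolute value of the derivative of $x_e^J(\lambda\xi)$ in $\lambda$. The speed is positive by the ratio test, and at most $K$ by Lemma 5. Let $Z(\lambda',\lambda'')$ be the number of pivots with critical value in $(\lambda',\lambda'')$.

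**Proposition 10.** Let $c$ be generic. Let $\varphi$ be a positive continuous function, independent of $\xi$, such that almost surely each pivot with critical value $\mu$ has speed at most $\varphi(\mu)$. Then, for $0\le\lambda'<\lambda''\le\infty$,
$$\mathbb EZ(\lambda',\lambda'')\le4\kappa\int_{\lambda'}^{\lambda''}\varphi(\lambda)B(\lambda)\,\frac{d\lambda}{\lambda}.$$

*Proof.* By monotone convergence we may assume $0<\lambda'<\lambda''<\infty$. Consider the grid points $\lambda_i=(1+\delta)^i$ in this interval.

Fix $\xi$ as in Lemma 7, and consider a pivot $(J,e)$ with critical value $\mu$ in the interval. The basis $J$ is kept on one side of $\mu$. For all small $\delta$ it is therefore the basis at some grid point with $|\lambda_i-\mu|\le\delta\lambda_i$ and $\varphi(\mu)\le2\varphi(\lambda_i)$. Since $x_e^J$ vanishes at $\mu$, its value at $\lambda_i$ is at most $2\delta\varphi(\lambda_i)\lambda_i$.

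Different pivots have different pairs $(J,e)$, because no basis recurs. So, almost surely, as $\delta\to0$ along a fixed sequence,
$$Z(\lambda',\lambda'')\le\liminf\sum_i\nu(\lambda_i,2\delta\varphi(\lambda_i)).$$
By Lemma 9 the sum has expectation at most $4\kappa\sum_i\delta\varphi(\lambda_i)B(\lambda_i)$, which converges to the stated bound. Fatou's lemma completes the proof. Q.E.D.

Taking $\varphi=K$ and passing to arbitrary costs as in Section 4, we find that for every $c$ and $0<\lambda'<\lambda''<\infty$,
$$\mathbb EZ(\lambda',\lambda'')\le4\kappa K\int_{\lambda'}^{\lambda''}B(\lambda)\,\frac{d\lambda}{\lambda}. \tag{11}$$
Thus each halving of $\lambda$ costs $O(\kappa^2n^2\log n)$ pivots in expectation. To bound a whole run, we show that the speed is appreciable only near a few values of $\lambda$.

**Lemma 11.** For any $r\in\mathbb R^m$, the positive numbers of the form $z^Tr$ with $z\in\{0,\pm1\}^m$ can be covered by fewer than $3m$ intervals of the form $[\gamma/(3m),\gamma]$.

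*Proof.* Put $\ell=3m$ and cover the numbers greedily from the largest down. If $\ell$ or more intervals are used, there are $z_1,\dots,z_\ell$ with $z_i^Tr>\ell\,z_{i+1}^Tr>0$ for $i<\ell$. The $\ell^\ell$ combinations $\sum_ij_iz_i$ with $j_i\in\{0,\dots,\ell-1\}$ then have distinct inner products with $r$. Their entries are integers of absolute value less than $\ell^2$. There are at most $(2\ell^2)^m<\ell^{3m}=\ell^\ell$ such vectors, a contradiction. Q.E.D.

We can now prove the first of our two principal results.

**Theorem 12.** Assume (A1) and (A2). Let $d$ be given by (4) and the random rule, and break ties lexicographically. With probability one, Algorithm 1 with $\underline\lambda=0$ finds an equilibrium by 1×1 diagonal pivots. Their expected number is
$$O(\kappa^2mn^3\log n\,\log(\kappa n)).$$

*Proof.* The bound does not involve $c$, so we may assume that $c$ is generic. The equilibrium $(x^*,p^*)$ and its slacks $r^*$ are then unique, and $x^*$ has fewer than $n$ positive entries. Put $R=8\kappa^2n^2$.

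Let $\Gamma$ consist of the positive entries of $x^*$ and the positive numbers $w_vz^Tr^*$ with $v\in V$ and $z\in\{0,\pm1\}^m$. By Lemma 11, $\Gamma$ is covered by at most $4mn$ intervals $[\gamma_j/R,\gamma_j]$. These intervals do not depend on $\xi$.

Consider a pivot $(J,e)$ with critical value $\mu$. Let $x^0=x^J(0)$ and $\Delta=p^J(0)-p^*$. The speed of the pivot is $|x_e^0|/\mu$. On each component of $(V,J)$, let $\bar\Delta$ be constant and equal to the value of $\Delta$ at a node of largest weight. Put $I=A\setminus J$ and
$$X=\max_{f\in I\cup\{e\}}x_f^*,\qquad Y=\max_vw_v|\Delta_v-\bar\Delta_v|,\qquad\gamma=\max\{X,Y\}.$$
We establish three facts about $\gamma$.

*First, $\gamma\le R\mu$.* At $\mu$ the arcs of $I\cup\{e\}$ carry no flow. Lemma 5, applied along the rest of the run, gives $X\le K\mu$. The same lemma shows that both $Nx^0$ and $Nx^*$ lie within $2K\mu$ of the imports at $\mu$, in the 1-norm. By (2), $\|\Delta\|_w\le4\kappa K\mu\le R\mu$. The choice of nodes of largest weight ensures that $Y\le\|\Delta\|_w$.

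*Second, the speed is at most $R\gamma/\mu$.* The equation $N(x^0-x^*)+W\Delta=0$ can be written as
$$N_J(x^0-x^*)_J+W\bar\Delta=N_Ix_I^*-W(\Delta-\bar\Delta).$$
The right side has 1-norm at most $2n(X+Y)$. Proposition 2 yields
$$|x_e^0|\le X+2\kappa n(X+Y)\le5\kappa n\gamma\le R\gamma .$$
In particular, $\gamma>0$.

*Third, $\gamma\in\Gamma$.* For $(u,v)\in J$ we have $\Delta_v-\Delta_u=r^*_{uv}$. Hence each $\Delta_v-\bar\Delta_v$ is a signed sum of entries of $r^*$ along a path.

Choose $j$ with $\gamma\le\gamma_j\le R\gamma$. The speed is at most $R\gamma_j/\mu$. Since $\gamma_j/\mu\le R^2$, it is also at most $R^5\mu/\gamma_j$. Proposition 10 therefore applies with
$$\varphi(\lambda)=K\sum_j\min\{1,\ R^5\gamma_j/\lambda,\ R^5\lambda/\gamma_j\}.$$
Each term of the sum has integral $2+10\ln R$ with respect to $d\lambda/\lambda$. As $B\le Ln$, we conclude that
$$\mathbb EZ(0,\infty)\le4\kappa\cdot Ln\cdot K\cdot4mn\,(2+10\ln R).$$
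Q.E.D.

Fewer pivots suffice if we merge markets as soon as they are known to trade at equilibrium. In the next algorithm $n$, $k$, $K$ and $L$ keep their initial values. The estimates above remain valid when $n$ is merely an upper bound on the number of nodes.

**Algorithm 2.**

*Step 1 (Scale).* If $q\ge0$ in the current model, its equilibrium prices are $a$; go to Step 4. Otherwise put
$$\Lambda=\max_{(u,v)\in A}\frac{-q_{uv}}{1/w_u+1/w_v},\qquad\underline\lambda=\Lambda/K^5 .$$

*Step 2 (Pivoting).* Draw a fresh $\xi$ and run Algorithm 1 down to $\underline\lambda$. Let $x$ be the resulting flow and $\pi$ its border prices. Put $F=\{e:x_e>K\underline\lambda\}$.

*Step 3 (Aggregation).* Let $P$ describe the components of $(V,F)$. Form a model whose nodes are these components, with
$$\hat W=P^TWP,\qquad\hat w=P^Tw,\qquad\hat a=\hat W^{-1}P^TW(a-\pi).$$
Give each arc $(u,v)$ between different components the cost $c_{uv}+\pi_u-\pi_v\ge0$. Keep the cheapest of any parallel arcs, and close the digraph. Return to Step 1 with this model.

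*Step 4 (Recovery).* Undo the aggregations in reverse order by $p=\pi+P\hat p$. By one maximum flow computation, find $x\ge0$ with $Nx=W(a-p)$ on the arcs where $p_v-p_u=c_{uv}$.

**Theorem 13.** Assume (A1) and (A2), and use the random rule with lexicographic tie-breaking. With probability one, Algorithm 2 finds an equilibrium after at most $n-1$ executions of Step 2. All pivots are 1×1 diagonal, and their expected total number is
$$O(\kappa^4n^2\log^2n\,\log(\kappa n)).$$

*Proof.* Every model satisfies (A1), by Proposition 1, and (A2), by closure. Hence Theorem 4 applies throughout.

Call a pass through Steps 1–3 a *stage*. In a given stage, let $(x^*,p^*)$ be the equilibrium that would be reached by continuing the run to zero, and put $y^*=Nx^*$. The support of $x^*$ is a forest, and $\|x-x^*\|_\infty\le K\underline\lambda$ by Lemma 5. Thus $x^*$ is positive on $F$, and
$$\sum_{e\notin F}x_e^*\le2nK\underline\lambda\le K^2\underline\lambda. \tag{12}$$

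*Correctness.* On the arcs of $F$, the differences of both $p^*$ and $\pi$ equal the costs. So $p^*=\pi+P\hat p$ for some $\hat p$. Under the prices $\hat p$ and the new costs, each arc between components keeps its equilibrium slack. The flows $x^*$ on these arcs give the imports $P^Ty^*=\hat W(\hat a-\hat p)$. By Lemma 6(a), $\hat p$ and $P^Ty^*$ are therefore the unique equilibrium prices and imports of the new model. This justifies Step 4.

*Number of stages.* Since $c-N^Tp^*\ge0$, we have $-q_{uv}\le|p^*_u-a_u|+|p^*_v-a_v|$. Hence, by (2),
$$\Lambda\le\|p^*-a\|_w\le\kappa\|y^*\|_1. \tag{13}$$
Some node therefore has $|y_v^*|\ge\Lambda/(\kappa n)>K^2\underline\lambda$. By (12), every node with $|y_v^*|>K^2\underline\lambda$ meets $F$ and is merged with another node. So there are at most $n-1$ stages.

*Heavy nodes.* Call a node *heavy* in a stage if $|y_v^*|>\underline\lambda/n$. Suppose that a heavy node is not merged. Its equilibrium import is then the same nonzero number in the next model, so there is a next stage. By (12) and (13), the parameters of that stage satisfy
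$$\Lambda'\le\kappa\|P^Ty^*\|_1\le4\kappa nK\underline\lambda=2K^2\underline\lambda,\qquad K^2\underline\lambda'\le2\underline\lambda/K\le\underline\lambda/n.$$
The node is therefore merged in that stage.

At most $2n-1$ different nodes ever exist, and each is heavy in at most two stages. If $H$ denotes the number of heavy nodes in a stage, the sum of $H+1$ over all stages is thus at most $5n$.

*Number of pivots.* The numbers $\Lambda$, $\underline\lambda$ and $H$ are determined before $\xi$ is drawn. All critical values lie below $2\Lambda$, because $\xi_v>\frac12$. For $\lambda\ge\underline\lambda$ we have $\psi(\lambda)\le H+1$. By (11), the expected number of pivots in a stage, given the earlier stages, is at most
$$4\kappa KL\,\bigl(2+80\kappa^2L(H+1)\bigr)\ln(2K^5).$$
Summing over the stages proves the theorem. Q.E.D.

**Some Computational Remarks.** A pivot can be carried out from scratch in $O(n^3)$ arithmetic operations. This includes the lexicographic test, since each basic variable depends on at most $n$ of the costs. An aggregation and the final maximum flow also take $O(n^3)$ operations each. For fixed $\theta$, Algorithm 2 therefore uses $O(n^5\log^3n)$ real arithmetic operations and random samples in expectation.

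**Conclusion.** The diagonal pivot property of [14] holds for every parametric vector of the form (4), and it survives asymmetric cross-price effects under column diagonal dominance. A random choice within this family makes the expected number of pivots polynomial in $n$ and $1/(1-\theta)$. We do not know whether a simple deterministic choice does as well, or whether the dependence on $\theta$ can be removed.

## APPENDIX

The first example shows that the vector of ones admits no polynomial bound.

**Proposition 14.** For each integer $l\ge1$ there is an instance of the model of [14], with a complete digraph on $6l+4$ regions, on which Algorithm 1 with the vector of ones makes at least $2^l$ pivots.

*Proof.* We use a network of Disser and Skutella [6, Section 3.1, with zero perturbation], which simplifies one of Zadeh [18]. It has $2l+2$ nodes, $4l+1$ capacitated arcs with nonnegative costs, a source $s$, and a sink $s'$ with no outgoing arcs. Its maximum flow value is $2^l$. The minimum cost, as a function of the flow value, has slope $j$ on $[j,j+1]$ for $j=0,\dots,2^l-1$.

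Create a region for each node, a region for each arc, and one more region $o$. Join the region of the arc $g=(u,v)$ to $u$ at cost zero and to $v$ at the cost of $g$. Join $o$ to $s$ at cost zero. Call all regions other than $o$ and $s'$ *fixed*. Let $\bar y_g$ be minus the capacity of $g$. For a node $u\ne s'$, let $\bar y_u$ be the total capacity leaving $u$. Consider the linear program
$$\text{minimize }\ \Phi(x)=\sum_e(c_e+\lambda)x_e-2^ly_{s'}\quad\text{subject to } x\ge0,\ \ y_v=\bar y_v\text{ for fixed }v.$$
Its feasible points correspond to the flows in the network. The flow on $g=(u,v)$ is $x_{gv}$, and the flow value is $f=-y_o=y_{s'}$. Up to a constant, $\Phi$ is the cost of the flow plus $(\lambda-2^l)f$. So, for $j=0,\dots,2^l$, every optimum has $f=j$ when $\lambda\in(2^l-j,\,2^l-j+1)$.

For small $\eta>0$, put $b_v=1/\eta$ and $a_v=\bar y_v/\eta$ at the fixed regions. Put $b_o=b_{s'}=\eta$, $a_o=0$ and $a_{s'}=2^l$. The solutions of (3) are the minimizers over $x\ge0$ of
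$$\Phi(x)+\frac1{2\eta}\sum_{v\text{ fixed}}(y_v-\bar y_v)^2+\frac\eta2(y_o^2+y_{s'}^2).$$
Fix $\lambda$. By linear programming duality there are $\bar r\ge0$ and $\bar p$ such that, for all $x$,
$$\Phi(x)=\Phi_{\min}+\bar r^Tx+\sum_{v\text{ fixed}}\bar p_v(y_v-\bar y_v).$$
Comparing a minimizer with an optimum of the linear program shows that $\bar r^Tx$ and all $|y_v-\bar y_v|$ are $O(\eta)$. Hoffman's theorem [8] bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. Hence the minimizer lies within $O(\eta)$ of the optimal set of the linear program.

Choose two sample values of $\lambda$ in each of the $2^l+1$ intervals. For small $\eta$, the points $(\lambda,-y_o)$ at the two samples of one interval and the first sample of the next are not collinear. A critical value thus lies strictly between the first samples of any two consecutive intervals. This gives $2^l$ pivots.

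Finally, add all missing arcs at one large cost. No two old arcs are consecutive, so (A2) holds. The prices are bounded over $\lambda\ge0$, so the new arcs always have positive slack. By Lemma 6(a), $y_o$ is unchanged. Q.E.D.

The second example shows that Theorems 12 and 13 do not follow from bounds in terms of the handicap. Given row scalings $\omega_e>0$, consider the terms $\omega_ex_e(Mx)_e$. Let $T\ge1$ be the least number such that, for every real vector $x$, the negative terms total at most $T$ times the positive terms in absolute value. The handicap of the scaled matrix is $(T-1)/4$. It is zero exactly when that matrix is positive semi-definite.

**Proposition 15.** For every $\eta>0$ there is a model with four regions, two commodities and $\theta=\frac12$ in which $T\ge1/(4\sqrt\eta)$ for every $\omega$.

*Proof.* Give each commodity a complete digraph. Let $W$ have one 2×2 block for each region. In regions 1 and 2 the block is
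$$\begin{pmatrix}1&0\\-1/2&\eta\end{pmatrix},$$
and in regions 3 and 4 the two commodities exchange roles. Let $e$ and $f$ be the arcs from region 1 to region 2 for the first and second commodity. Let $e'$ and $f'$ be the corresponding arcs from region 3 to region 4.

The vector with $x_e=4$, $x_f=-1$ and all other entries zero has the terms $32\omega_e$ and $-2\omega_f/\eta$. Hence $\omega_f\le16\eta T\omega_e$. By symmetry, $\omega_{e'}\le16\eta T\omega_{f'}$.

Now take the directed cycle through regions $1,2,3,4$ for the first commodity. By Proposition 2, some $x$ supported on its first three arcs makes $Mx$ equal to $-1,0,1$ on them. Then $Mx$ vanishes on the fourth arc, since it sums to zero around the cycle. Adding arbitrarily large circulations around the cycle leaves $Mx$ unchanged and shows that $\omega_e\le T\omega_{e'}$. In the same way, $\omega_{f'}\le T\omega_f$. The product of the four inequalities is $1\le256\eta^2T^4$. Q.E.D.

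## REFERENCES

1. G. Agazzotti, A. Chambolle and C. W. Royer, "A network simplex framework for discrete unbalanced optimal transport," arXiv:2610.13847 (2026).
2. T. Brunsch, A. Großwendt and H. Röglin, "Solving totally unimodular LPs with the shadow vertex algorithm," arXiv:1412.5381 (2014).
3. R. W. Cottle, "Monotone solutions of the parametric linear complementarity problem," Mathematical Programming 3 (1972) 210-224.
4. B. Cui, H. Li and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming," arXiv:2610.07465 (2026).
5. D. Dadush and N. Hähnle, "On the shadow simplex method for curved polyhedra," Discrete and Computational Geometry 56 (2016) 882-909.
6. Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty," arXiv:1311.5935.
7. M. E.-Nagy and L. A. Végh, "Handicap reduction for linear complementarity problems," arXiv:2605.10701 (2026).
8. A. J. Hoffman, "On approximate solutions of systems of linear inequalities," Journal of Research of the National Bureau of Standards 49 (1952) 263-265.
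9. M. Kojima, N. Megiddo, T. Noma and A. Yoshise, A unified approach to interior point algorithms for linear complementarity problems (Springer, Berlin, 1991).
10. H. Ma, L. A. Végh and A. Vladu, "Newton steps are faster for linear complementarity problems," arXiv:2611.07815 (2026).
11. J. B. Orlin, "A faster strongly polynomial minimum cost flow algorithm," Operations Research 41 (1993) 338-350.
12. J. S. Pang, "A hybrid method for the solution of some multi-commodity spatial equilibrium problems," Management Science 27 (1981) 1142-1157.
13. J. S. Pang, "Asymmetric variational inequality problems over product sets: applications and iterative methods," Mathematical Programming 31 (1985) 206-219.
14. J. S. Pang and P. S. C. Lee, "A parametric linear complementarity technique for the computation of equilibrium prices in a single commodity spatial model," Management Science Research Report 427, Carnegie-Mellon University (1978).
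15. T. Radzik, "Newton's method for fractional combinatorial optimization," Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science (1992) 659-669.
16. L. A. Végh, "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives," SIAM Journal on Computing 45 (2016) 1729-1761.
17. Y. Ye, "The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate," Mathematics of Operations Research 36 (2011) 593-603.
18. N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms," Mathematical Programming 5 (1973) 255-266.
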